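# The best rate exponent of recursive kernel estimators of light-tailed densities and their derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the choice of the bandwidths can achieve for recursive kernel density estimators on $\mathbb R^d$, with nonrandom stepsizes and a regular kernel of order $k$. The risk is the MISE of the derivatives of order $m\ge 0$. If each bandwidth is chosen before its observation is seen, the classical exponent $2k/(2k+2m+d)$ cannot be improved. Without this restriction, the best (oracle) exponent is $a^*=\min\{1,2k/(k+m+d)\}$, at every density with an exponential moment and $m+k$ square integrable derivatives. At such densities, a randomized data-driven selector reproduces the rate $n^{-a}$ of any given estimator, provided that $a<a^*$. With the Gaussian kernel and a suitable stepsize, it also reproduces the constant. In particular, when $d+m\le 2$, the recursive Gaussian kernel estimator attains the asymptotic minimax constant on light-tailed Sobolev classes of every smoothness.

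## 1 Introduction

Recursive kernel estimators of a density go back to Wolverton and Wagner (1969). Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$, let $K$ be a kernel, and set $K_h=h^{-d}K(\cdot/h)$. In the stochastic approximation form of Mokkadem, Pelletier and Slaoui (2009), these estimators are

$$\hat f_n=(1-\gamma_n)\hat f_{n-1}+\gamma_nK_{h_n}(\cdot-X_n).\tag{1}$$

Throughout, the stepsizes $\gamma_n\in[0,1]$ are nonrandom and $\gamma_1=1$. The Wolverton–Wagner estimator corresponds to $\gamma_n=1/n$. The bandwidth $h_n$ given to $X_n$ is never revised.

With the usual bandwidths, (1) has two limitations. Its optimal MISE exceeds that of the nonrecursive estimator by a constant factor (Hall and Patil, 1994; Mokkadem, Pelletier and Slaoui, 2009). Moreover, a kernel of order $k$ takes no advantage of more than $k$ derivatives.

For the functionals $I^{(m)}=\int[f^{(m)}]^2$, Mokkadem and Pelletier (2020) showed that, in the parametric regime, a good stepsize removes the cost of recursion. They need higher order kernels when $m\ge1$, and they apply their estimators to the recursive selection of the bandwidth. Their work leads to the question studied here: how far can bandwidth selection take (1), and can it remove the two limitations for the estimation of $f$ and its derivatives?

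The existing selectors for (1), such as those of Slaoui (2014) and Comte and Marie (2020), aim at the best nonrandom sequence in some family. Bandwidths depending on the observation have mostly been studied in the nonrecursive setting, starting with Breiman, Meisel and Purcell (1977) and Abramson (1982). Abramson's law reduces the bias, but it is sensitive to the tails of $f$ (Terrell and Scott, 1992). Its modifications give a bias of order $h^4$ or $h^6$ where $f$ is bounded away from zero; see Jones, McKay and Hu (1994), Hall, Hu and Marron (1995), and Giné and Sang (2010).

The closest work in spirit is that of Doosti and Hall (2016). They perturb the weights or the locations in a nonrecursive estimator so that it imitates a higher order one. We borrow the idea of imitating a pilot estimator, but we may act only on the bandwidths, and only once on each.

We use the bandwidth as a feedback control which cancels sampling noise. Moving a fraction $p$ of the observations from bandwidth $h$ to bandwidth $2h$ creates a bias of order $ph^k$. If these observations are picked where the estimate is currently too high, the accumulated noise at scale $h$ stops growing. Its contribution to the error on the $m$th derivatives is then of order $(nph^{d+m})^{-1}$. We run this mechanism at all dyadic scales at once.

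That rejecting a few points can keep the discrepancy of a sample small was shown by Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019); see also Ezeunala, Jha and Jiang (2026). Our linear feedback is modelled on the self-balancing walk of Alweiss, Liu and Sawhney (2021). The leading constant comes from an energy inequality of the kind used for passive systems in control theory.

We first check that the classical rate cannot be improved if $h_n$ is chosen before $X_n$ is seen. We then define the selector and prove an inequality comparing its risk with that of an arbitrary pilot, for densities with Sobolev smoothness and an exponential moment. The leading constant is one for the Gaussian kernel, and $f$ need not be bounded below. Next, we show that the exponent of the remainder, for densities with $m+k$ derivatives, cannot be improved, even by bandwidths which depend on $f$ and on future observations. Finally, we deduce the smoothness threshold below which (1) can be minimax on these classes. It is infinite if and only if $k\ge d+m$.

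## 2 Assumptions and Main Results

We fix an integer $m\ge0$, set $\nu=d+m$, and use the following definitions.

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(\mathbb R^d)$, and $\mathcal Fu(t)=\int e^{it\cdot x}u(x)dx$.
- $\|u\|_s^2=(2\pi)^{-d}\int|t|^{2s}|\mathcal Fu(t)|^2dt$, and $H^s=\{u\in L^2:\|u\|_s<\infty\}$. Thus $\|u\|_m=\|\nabla^mu\|$, and $\|f\|_m^2=I^{(m)}$ when $d=1$.
- $\mathcal D(s,A)$ is the set of densities with $\|f\|_s\le A$ and $\mathbb E\,e^{|X|/A}\le A$.

The letters $c$ and $C$ denote positive constants which may change from line to line. We shall refer to the following assumptions.

**(A0)** $f\in\mathcal D(m+\sigma,A)$, where $0<\sigma\le k$.

**(A1)** $K$ is even, $\int K=1$, and $\int(1+|t|)^{2m}|\mathcal FK(t)|dt<\infty$. Moreover, $K$ and its weak derivatives up to order $\max\{m,1\}$ are bounded in absolute value by $Ce^{-c|x|}$.

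**(A2)** $K$ has order $k$, in the sense that $c\,\eta(|t|)\le1-\mathcal FK(t)\le C\eta(|t|)$, where $\eta(x)=\min\{x^k,1\}$.

**(A3)** $0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1$ and $n\gamma_n\le1+\log n$ for all $n$.

Every nonnegative kernel satisfying (A1) satisfies (A2) with $k=2$. Assumption (A3) holds for $1/n$, for $2/(n+1)$, and for $(1+\log n)/n$. We set

$$\varepsilon_n^2=\mathbb E\|\hat f_n-f\|_m^2,\qquad w_{n,j}=\gamma_j\prod_{i=j+1}^n(1-\gamma_i),$$

$$D_\ell=K_{2^{-\ell}}-K_{2^{1-\ell}},\qquad\Lambda=\sup_t\sum_{\ell\ge1}|\mathcal FD_\ell(t)|.$$

Then $\hat f_n=\sum_jw_{n,j}K_{h_j}(\cdot-X_j)$ and $\sum_jw_{n,j}=1$. The constant $\Lambda$ is finite, since $|\mathcal FK(t)-\mathcal FK(2t)|\le C\min\{|t|^k,|t|^{-1}\}$.

If $\mathcal FK$ is nonincreasing along rays, the sum telescopes and $\Lambda=1$. This is the case for the Gaussian kernel and, for each even $k$, for the kernel defined by $\mathcal FK(t)=e^{-|t|^2/2}\sum_{i<k/2}(|t|^2/2)^i/i!$. These kernels satisfy (A1) and (A2) for all $d$ and $m$.

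Our first result covers nonrandom bandwidths and all rules computed from the earlier observations.

**Proposition 1 (Bandwidths chosen in advance)** *Let (A1)–(A2) hold and $f\in H^m$. Assume that, for every $j$, $X_j$ is independent of $(X_1,\dots,X_{j-1},h_1,\dots,h_j)$. Then $\varepsilon_n^2\ge c\,n^{-2k/(2k+2m+d)}$ for all $n$, where $c$ depends only on $f$, $K$ and $m$.*

**The feedback bandwidth selector.** A *pilot* is a sequence $(g_n)$, where $g_n$ is a measurable function of $X_1,\dots,X_n$ with values in $H^m$. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the data. Define $q_\ell\in L^2$ by $\mathcal Fq_\ell(t)=|t|^m|\mathcal FD_\ell(t)|^{1/2}$.

The selector restarts at each power of two $N$. During the epoch $N\le n<2N$, set

$$p_\ell=\big(2^{\ell(\nu+\sigma)}/N\big)^{1/2},\qquad L=\#\{\ell\ge1:p_\ell\le1/2\}.$$

If $L=0$, take $h_n=1$. Otherwise $N\ge8$, and we set

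$$\lambda=14\gamma_N\log N,\qquad\kappa_\ell=\frac{p_\ell^2}{1500\,\|q_\ell\|^2\log N}.$$

Let $\tau_\ell(z)$ be the projection of $\kappa_\ell z$ on $[-p_\ell/12,p_\ell/12]$, and write $\Phi_{n,\ell}=q_\ell(\cdot-X_n)$. For $1\le\ell\le L$, start from $u_{N-1,\ell}=v_{N-1,\ell}=0$ and compute

$$\begin{cases}\pi_{n,\ell}=1-p_\ell-\tau_\ell(\langle u_{n-1,\ell},\Phi_{n,\ell}\rangle),\\[2pt]\xi_{n,\ell}=\mathbf 1\{U_n\le\pi_{n,\ell}-\tau_\ell(\langle v_{n-1,\ell},\Phi_{n,\ell}\rangle)\},\\[2pt](1+\lambda)u_{n,\ell}=u_{n-1,\ell}+\pi_{n,\ell}\Phi_{n,\ell}-(1-p_\ell)\,q_\ell*g_n,\\[2pt](1+\lambda)v_{n,\ell}=v_{n-1,\ell}+(\xi_{n,\ell}-\pi_{n,\ell})\Phi_{n,\ell}.\end{cases}\tag{2}$$

The bandwidth is

$$h_n=2^{-(\xi_{n,1}+\dots+\xi_{n,L})}.\tag{3}$$

Here $\pi_{n,\ell}$ is the planned probability that $h_n\le2^{-\ell}$. The function $u_{n,\ell}$ records the gap between the plan and the pilot at scale $2^{-\ell}$, and $v_{n,\ell}$ records the gap between the decisions and the plan.

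**Theorem 1 (Comparison with an arbitrary pilot)** *Let (A0)–(A3) hold, and let $(h_n)$ be given by (2)–(3). For every pilot and all $n\ge2$,*

$$\varepsilon_n\le\Lambda\Big(1+\frac C{\log n}\Big)\Big(\sum_{j=1}^nw_{n,j}\,\mathbb E\|g_j-f\|_m^2\Big)^{1/2}+C(\log n)^{(d+7)/2}\rho_n,$$

*where $\rho_n=n^{-\min\{1/2,\ \sigma/(\sigma+\nu)\}}$, and $C$ depends only on $d$, $m$, $\sigma$, $A$ and $K$.*

**Remark 1** For $d=1$ and the Gaussian kernel,
$$\langle\Phi_{j,\ell},\Phi_{n,\ell}\rangle=(-1)^m\big[K_{2^{-\ell}}^{(2m)}-K_{2^{1-\ell}}^{(2m)}\big](X_n-X_j).$$
The feedback is thus built from the terms which make up the estimators of $I^{(m)}$ of Hall and Marron (1987) and of Mokkadem and Pelletier (2020). Apart from the terms involving the pilot, an update needs $O(n\log n)$ kernel evaluations. We have not optimized the constants or the logarithms, and we make no claim about small samples.

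The next theorem puts no restriction on the bandwidths, which may depend on $f$ and on the whole sequence $(X_i)$. It does not require (A3).

**Theorem 2 (Lower bound for all bandwidths)** *Let (A1)–(A2) hold and $f\in\mathcal D(m,A)$. There exist $c>0$, $\beta\ge0$ and $n_0$, depending only on $f$, $K$ and $m$, with the following property. For all nonrandom stepsizes, all positive random variables $(h_n)$, and all $n\ge n_0$,*

$$\sqrt n\,\varepsilon_n\ge c(\log n)^{-\beta}\qquad\text{and}\qquad\varepsilon_n^{\nu/k}\sum_{j=1}^n\varepsilon_j\ge c(\log n)^{-\beta}.$$

*If $f$ has compact support, one can take $\beta=0$.*

The second inequality links the risk at time $n$ to the earlier risks. Its proof uses the fact that the bandwidths are never revised. Together, the two theorems identify the best exponent.

**Corollary 1 (The best exponent)** *Let (A1)–(A2) hold and $f\in\mathcal D(m+k,A)$. Consider the numbers $a$ such that $\sup_nn^a\varepsilon_n^2<\infty$ for some nonrandom stepsizes and some random bandwidths, possibly depending on $f$. Their supremum is*

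$$a^*=\min\Big\{1,\frac{2k}{k+m+d}\Big\}.$$

*It is attained, up to a logarithmic factor, by $\gamma_n=1/n$ and the selector (2)–(3) with $\sigma=k$ and $g_n=f$.*

We now turn to data-driven pilots.

**Corollary 2 (Matching a given estimator)** *Let (A1)–(A3) hold with $n\gamma_n\to\gamma\in[1,\infty]$. Let $0<\sigma\le k$, $\mathcal C\subset\mathcal D(m+\sigma,A)$, and $0<a<\min\{1,2\sigma/(\sigma+\nu)\}$. Assume that the sequence $n^a\sup_{f\in\mathcal C}\mathbb E\|g_n-f\|_m^2$ is bounded, with upper limit $c_g$. Then the selector (2)–(3) gives*

$$\limsup_{n\to\infty}\ n^a\sup_{f\in\mathcal C}\varepsilon_n^2\le\frac{\Lambda^2c_g}{1-a/\gamma}.$$

For the Gaussian kernel and $\gamma_n=(1+\log n)/n$, the bound equals $c_g$. In the range of Corollary 2, neither the recursive form nor the positivity of the kernel then has any asymptotic cost.

**Corollary 3 (Minimax estimation)** *Let (A1)–(A2) hold. Let $s>m$, $a=2(s-m)/(2s+d)$, and*

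$$s^*=m+\frac{k(2m+d)}{d+m-k}\ \text{ if }k<d+m,\qquad s^*=\infty\ \text{ otherwise}.$$

1. *Let $s<s^*$ and $\emptyset\ne\mathcal C\subset\mathcal D(s,A)$. The asymptotic minimax constant*
$$c^*=\limsup_n\,n^a\inf_{g_n}\sup_{f\in\mathcal C}\mathbb E\|g_n-f\|_m^2$$
*is finite. With $\gamma_n=(1+\log n)/n$, $\sigma=\min\{k,s-m\}$ and a suitable data-driven pilot, the selector (2)–(3) gives $\limsup_nn^a\sup_{f\in\mathcal C}\varepsilon_n^2\le\Lambda^2c^*$.*
2. *Let $s>s^*$. Then $\sup_nn^a\varepsilon_n^2=\infty$ for every $f\in\mathcal D(s,A)$, all nonrandom stepsizes and all random bandwidths.*

For $m=0$ and $k<d$, the threshold is given by $1/s^*=1/k-1/d$. For the Gaussian kernel, we obtain the following values.

| $(d,m)$ | $(1,0)$ | $(1,1)$ | $(1,2)$ | $(2,0)$ | $(3,0)$ | $(4,0)$ |
|---|---|---|---|---|---|---|
| Classical exponent | 4/5 | 4/7 | 4/9 | 2/3 | 4/7 | 1/2 |
| $a^*$ | 1 | 1 | 4/5 | 1 | 4/5 | 2/3 |
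| $s^*$ | $\infty$ | $\infty$ | 12 | $\infty$ | 6 | 4 |

**Remark 2** For $m+k\le s<s^*$, the selector depends on $s$ only through the pilot, so Corollary 2 transfers to (1) the adaptivity of the pilot over this range. At $s=s^*$, Theorem 1 gives the minimax rate only up to a logarithmic factor. We do not know whether such a factor is necessary.

## 3 Proofs

We shall use several times that $\eta(xy)\le y^k\eta(x)$ for $y\ge1$.

### 3.1 Proof of Proposition 1

We may assume that $\varepsilon_n<\infty$. Write $w_j=w_{n,j}$ and $\varphi=\mathcal Ff$. By independence,

$$\mathbb E\,\mathcal F(\hat f_n-f)(t)=-\varphi(t)\sum_jw_j\,\mathbb E[1-\mathcal FK(h_jt)].$$

Integrate the squared modulus over a fixed annulus on which $|\varphi|\ge1/2$. By (A2) and Jensen's inequality, $\sum_jw_j\mathbb E\eta(h_j)\le C\varepsilon_n$.

Define $H$ by $H^k=M\varepsilon_n$, where $M$ is a large constant. Choose $H_0\le1$ such that $|\varphi(2t)|\le1/2$ for $|t|\ge1/H_0$. If $H\ge H_0$, there is nothing to prove. Otherwise, for $1/H\le|t|\le2/H$,

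$$\sum_jw_j\,\mathbb E\,\mathcal FK(h_jt)\ge1-CH^{-k}\varepsilon_n\ge1/2.$$

Choose $\alpha$ such that $e^{-i\alpha}\varphi(t)$ is real. The imaginary part of $e^{-i\alpha}\mathcal F(\hat f_n-f)(t)$ equals $\sum_jw_j\mathcal FK(h_jt)\sin(t\cdot X_j-\alpha)$, which is a sum of martingale differences. Since $\mathbb E\sin^2(t\cdot X-\alpha)\ge(1-|\varphi(2t)|)/2\ge1/4$, its second moment is at least

$$\frac14\sum_jw_j^2\,\mathbb E[\mathcal FK(h_jt)^2]\ge\frac1{16n}.$$

Integration in $t$ gives $\varepsilon_n^2\ge c\,n^{-1}H^{-2m-d}$, and Proposition 1 follows from the definition of $H$. ∎

### 3.2 Proof of Theorem 1

Set $\Omega_n=\prod_{i=2}^n(1-\gamma_i)^{-1}$ and $\omega_n=\gamma_n\Omega_n$. Then $\Omega_n=\sum_{j\le n}\omega_j$ and $w_{n,j}=\omega_j/\Omega_n$. By (A3), $(\gamma_n)$ is nonincreasing, $\gamma_2<6/7$, and

$$1\le\frac{\omega_{j+1}}{\omega_j}=\frac{\gamma_j^{-1}}{\gamma_{j+1}^{-1}-1}\le\frac1{1-\gamma_{j+1}}\le1+7\gamma_{j+1}.$$

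In particular, $\Omega_j/\Omega_n\le j/n$ for $j\le n$. In an epoch with $L\ge1$, we also have

$$0\le\delta_j:=\omega_{j+1}-\omega_j\le\frac{\lambda\omega_j}{2\log N},\qquad\omega_j\le\frac{\lambda\Omega_j}{14\log N}.\tag{4}$$

Define the vector-valued function $r_\ell$ by $\mathcal Fr_\ell=\mathcal F(\nabla^mD_\ell)/\mathcal Fq_\ell$, with $0/0=0$. Then $r_\ell*q_\ell=\nabla^mD_\ell$ and $|\mathcal Fr_\ell|^2=|\mathcal FD_\ell|$. By scaling, $\|q_\ell\|^2=C2^{\ell(d+2m)}$ and $\|r_\ell\|^2=C2^{\ell d}$. Plancherel's formula and the Cauchy–Schwarz inequality give, for $u\in H^m$ and $z_\ell\in L^2$,

$$\sum_\ell\|q_\ell*u\|^2\le\Lambda\|u\|_m^2,\qquad\Big\|\sum_\ell r_\ell*z_\ell\Big\|^2\le\Lambda\sum_\ell\|z_\ell\|^2.\tag{5}$$

**Two lemmas on a single scale**

Fix an epoch and a level $\ell\le L$, and drop the index $\ell$. Write $\Phi(x)=q(\cdot-x)$, and let $\mathcal G_n$ be generated by $(X_i,U_i)_{i\le n}$. For every $x$,

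$$z\mapsto z-\tau(\langle z,\Phi(x)\rangle)\Phi(x)\quad\text{is 1-Lipschitz on }L^2.\tag{6}$$

Indeed, the images of $z$ and $z'$ differ by $[I-t\kappa\,\Phi(x)\otimes\Phi(x)](z-z')$ for some $t\in[0,1]$, and $\kappa\|q\|^2\le1$.

The first lemma shows that the feedback prevents the noise from accumulating.

**Lemma 1** *Let $\mu\in\mathbb R$, $Z_{N-1}=0$, and*
$$(1+\lambda)Z_n=Z_{n-1}+\chi_n\Phi_n-\mu\,q*f,$$
*where $\chi_n\in[-1,1]$ is $\mathcal G_n$-measurable and $\mathbb E[\chi_n\mid\mathcal G_{n-1},X_n]=\mu-\tau(\langle Z_{n-1},\Phi_n\rangle)$. Then, for $N\le n<2N$,*

$$\mathbb E\|r*Z_n\|^2\le C(\log N)^{d+1}\,4^{\ell\nu}p^{-2}.$$

*Proof.* Set

$$\zeta_n=\chi_n\Phi_n-\mathbb E[\chi_n\Phi_n\mid\mathcal G_{n-1}],\qquad T(z)=z-\int\tau(\langle z,\Phi(x)\rangle)\Phi(x)f(x)dx.$$

Then $(1+\lambda)Z_n=T(Z_{n-1})+\zeta_n$, and $T$ is 1-Lipschitz by (6).

Let $\Sigma=\mathbb E[\Phi(X)\otimes\Phi(X)]$, so that $0\le\kappa\Sigma\le I$. Define a linearized process by $\bar Z_{N-1}=0$ and $(1+\lambda)\bar Z_n=(I-\kappa\Sigma)\bar Z_{n-1}+\zeta_n$. For nonrandom $\psi\in L^2$,

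$$\langle\bar Z_n,\psi\rangle=\sum_{j=N}^n(1+\lambda)^{j-n-1}\langle\zeta_j,(I-\kappa\Sigma)^{n-j}\psi\rangle.$$

The terms are martingale differences bounded by $2\|q\|\|\psi\|$. The conditional covariance of $\zeta_j$ is at most $\Sigma$, so their conditional variances add up to at most

$$\sum_{i=0}^{N-1}\langle\psi,\Sigma(I-\kappa\Sigma)^{2i}\psi\rangle\le\min\big\{\kappa^{-1}\|\psi\|^2,\ N\langle\psi,\Sigma\psi\rangle\big\}.\tag{7}$$

We first compare $Z_n$ with $\bar Z_n$. Take $\psi=\kappa\Phi(x)$, and set $\alpha=\kappa\|q\|^2=p^2/(1500\log N)$. The increments are bounded by $2\alpha$ and the total conditional variance by $\alpha$. Freedman's (1975) inequality yields

$$\mathbb P\big(|\kappa\langle\bar Z_n,\Phi(x)\rangle|>p/12\big)\le2\exp\Big(-\frac{(p/12)^2}{2\alpha(1+p/18)}\Big)\le2N^{-5}.$$

Outside this event the projection in $\tau$ is inactive, and $|\kappa\langle\bar Z_n,\Phi(x)\rangle|\le2N\alpha\le N$ always. By Jensen's inequality,

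$$\mathbb E\|T(\bar Z_n)-(I-\kappa\Sigma)\bar Z_n\|^2\le2\|q\|^2N^{-3}.$$

Since $T$ is 1-Lipschitz, $\|Z_n-\bar Z_n\|\le\sum_{j=N}^{n-1}\|T(\bar Z_j)-(I-\kappa\Sigma)\bar Z_j\|$. Therefore

$$\mathbb E\|r*(Z_n-\bar Z_n)\|^2\le\Lambda\|q\|^2\le C4^{\ell\nu}.$$

Next, apply (7) to the components of $\psi=r(x-\cdot)$. This gives

$$\mathbb E|r*\bar Z_n(x)|^2\le\min\big\{\kappa^{-1}\|r\|^2,\ N\,\mathbb E|\nabla^mD(x-X)|^2\big\}.$$

We integrate the first bound over $|x|\le2R$ and the second over $|x|>2R$. By (A0) and (A1),

$$\begin{aligned}\mathbb E\|r*\bar Z_n\|^2&\le CR^d\kappa^{-1}\|r\|^2+N\|D\|_m^2\,\mathbb P(|X|>R)+N\int_{|y|>R}|\nabla^mD(y)|^2dy\\&\le CR^d\,4^{\ell\nu}p^{-2}\log N+CN4^{\ell\nu}e^{-cR}.\end{aligned}$$

The choice $R=c^{-1}\log N$ concludes the proof. ∎

Let $\pi_n^\circ$ and $u_n^\circ$ be defined by the first and third lines of (2), with $g_n$ replaced by $f$. Set

$$y_n=(\pi_n-\pi_n^\circ)\Phi_n,\qquad e_n=(1-p)\,q*(g_n-f).$$

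The second lemma holds for every realization. It shows that the feedback does not amplify the error of the pilot, to first order.

**Lemma 2** *For $N\le n<2N$,*

$$\Big\|\sum_{j=N}^n\omega_jy_j\Big\|^2\le\Big(\sum_{j=N}^n\omega_j+\frac{\Omega_n}{\log N}\Big)\sum_{j=N}^n\omega_j\|e_j\|^2.$$

*Proof.* Set $z_j=u_j-u_j^\circ$ and $b_j=e_j+\lambda z_j$. By (2), $z_j+b_j=z_{j-1}+y_j$. By (6), $\|z_{j-1}+y_j\|\le\|z_{j-1}\|$. Hence $2\langle z_j,b_j\rangle\le\|z_{j-1}\|^2-\|z_j\|^2$, and

$$\|e_j\|^2=\|b_j-\lambda z_j\|^2\ge\|b_j\|^2+\lambda\big(\|z_j\|^2-\|z_{j-1}\|^2\big)+\lambda^2\|z_j\|^2.$$

Multiply by $\omega_j$, sum by parts, and use $\delta_j\le\lambda\omega_j/2$. We get

$$\sum_{j=N}^n\omega_j\|e_j\|^2\ge\sum_{j=N}^n\omega_j\|b_j\|^2+\lambda\omega_n\|z_n\|^2+\frac{\lambda^2}2\sum_{j=N}^{n-1}\omega_j\|z_j\|^2.\tag{8}$$

Another summation by parts gives

$$\sum_{j=N}^n\omega_jy_j=\sum_{j=N}^n\omega_jb_j+\omega_nz_n-\sum_{j=N}^{n-1}\delta_jz_j.$$

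By the Cauchy–Schwarz inequality, the squared norm of this sum is at most the right-hand side of (8) multiplied by

$$\sum_{j=N}^n\omega_j+\frac{\omega_n}\lambda+\sum_{j=N}^{n-1}\frac{2\delta_j^2}{\lambda^2\omega_j}.$$

By (4), the last two terms add up to at most $\Omega_n/\log N$. ∎

**The error over one epoch**

The threshold which defines $\xi_{n,\ell}$ lies in $[1-7p_\ell/6,\,1-5p_\ell/6]\subset[0,1]$. Since $p_{\ell+1}\ge\sqrt2\,p_\ell>7p_\ell/5$, these thresholds decrease with $\ell$. All levels use the same $U_n$, so $\xi_{n,1}\ge\dots\ge\xi_{n,L}$, and

$$K_{h_n}=K+\sum_{\ell=1}^L\xi_{n,\ell}D_\ell.\tag{9}$$

The definitions of $p_\ell$ and $L$ give $N/4<2^{(L+1)(\nu+\sigma)}$ and $2^{L(\nu+\sigma)}\le N$. Consequently $L\le C\log N$, and

$$2^{-L\sigma}\le C\rho_N,\qquad\frac{2^{\ell\nu}}{Np_\ell}=p_\ell2^{-\ell\sigma}=N^{-1/2}2^{\ell(\nu-\sigma)/2}\le\rho_N\quad(\ell\le L).\tag{10}$$

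At each level, (2) implies

$$\xi_j\Phi_j-(1-p)\,q*f=[(1+\lambda)v_j-v_{j-1}]+[(1+\lambda)u^\circ_j-u^\circ_{j-1}]+y_j.$$

Combining this with (9), we obtain, for $N\le n<2N$,

$$\nabla^m\sum_{j=N}^n\omega_j[K_{h_j}(\cdot-X_j)-f]=S_1+S_2+S_3+S_4,$$

where, with $j$ running from $N$ to $n$ and $\ell$ from $1$ to $L$,

$$\begin{aligned}S_1&=\sum_j\omega_j\nabla^m[K(\cdot-X_j)-K*f],\\S_2&=\Big(\sum_j\omega_j\Big)\nabla^m\Big[K_{2^{-L}}*f-f-\sum_\ell p_\ell D_\ell*f\Big],\\S_3&=\sum_\ell\ \sum_{Z\in\{u^\circ,v\}}r_\ell*\sum_j\omega_j[(1+\lambda)Z_{j,\ell}-Z_{j-1,\ell}],\\S_4&=\sum_\ell r_\ell*\sum_j\omega_jy_{j,\ell}.\end{aligned}$$

The terms $S_3$ and $S_4$ vanish if $L=0$.

- By independence, $\mathbb E\|S_1\|^2\le\|K\|_m^2\,\omega_n\Omega_n=\|K\|_m^2\,\gamma_n\Omega_n^2$.

- By (A2), $|1-\mathcal FK(t)|\le C|t|^\sigma$, so that $\|K_h*f-f\|_m\le Ch^\sigma$. In view of (10), $\|S_2\|\le C\Omega_n(L+1)\rho_N$.

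- Lemma 1 applies to $u^\circ$, with $\chi_n=\pi_n^\circ$ and $\mu=1-p$. It also applies to $v$, with $\chi_n=\xi_n-\pi_n$ and $\mu=0$. In both cases, (10) gives
$$(\mathbb E\|r*Z_j\|^2)^{1/2}\le C(\log N)^{(d+1)/2}N\rho_N.$$
Moreover,
$$\sum_{j=N}^n\omega_j[(1+\lambda)Z_j-Z_{j-1}]=(1+\lambda)\omega_nZ_n+\sum_{j=N}^{n-1}(\lambda\omega_j-\delta_j)Z_j.$$
By (4) and (A3), these coefficients are nonnegative and add up to at most $2\lambda\Omega_n\le C\Omega_nN^{-1}(\log N)^2$. Summing over the levels yields $(\mathbb E\|S_3\|^2)^{1/2}\le C\Omega_n(\log N)^{(d+7)/2}\rho_N$.

Thus, in every epoch,

$$\big(\mathbb E\|S_1+S_2+S_3\|^2\big)^{1/2}\le C\,\Omega_n(\log2N)^{(d+7)/2}\rho_N.\tag{11}$$

When $L\ge1$, Lemma 2 and the two inequalities in (5) give

$$\|S_4\|^2\le\Lambda^2\Big(\sum_{j=N}^n\omega_j+\frac{\Omega_n}{\log N}\Big)\sum_{j=N}^n\omega_j\|g_j-f\|_m^2.\tag{12}$$

**Summation over the epochs**

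Now let $n\ge2$ be arbitrary. The function $\Omega_n\nabla^m(\hat f_n-f)$ is the sum of the above contributions over the powers of two $N\le n$, epoch $N$ being stopped at $n_N=\min\{2N-1,n\}$. We have

$$\Omega_{n_N}\le\frac{2N}n\Omega_n,\qquad\sum_{N\le n}N\rho_N\le Cn\rho_n,\qquad\sum_{8\le N\le n}\frac N{\log N}\le\frac{Cn}{\log n}.$$

The bounds (11) therefore add up to at most $C\Omega_n(\log n)^{(d+7)/2}\rho_n$. By (12) and the Cauchy–Schwarz inequality, the sum of the terms $S_4$ has squared norm at most

$$\Lambda^2\Omega_n\Big(1+\frac C{\log n}\Big)\sum_{j=1}^n\omega_j\|g_j-f\|_m^2.$$

Theorem 1 follows from Minkowski's inequality, after division by $\Omega_n$. ∎

### 3.3 Proof of Theorem 2

Fix $n$ and write $w_j=w_{n,j}$. Let $\Theta$ be a smooth radial probability density supported in $\{1\le|t|\le2\}$. Set

$$\theta(x)=\int\cos(t\cdot x)\Theta(t)dt,\qquad\theta^H=\theta(\cdot/H).$$

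Then $\theta$ is a Schwartz function with $\theta(0)=1$. We need three facts. First,

$$\theta^H(y)-K_h*\theta^H(y)=\int[1-\mathcal FK(ht/H)]\cos(t\cdot y/H)\,\Theta(t)dt.\tag{13}$$

Second, a sum $\Psi$ of translates of $\theta^H$ has its spectrum in $\{|t|\ge1/H\}$, so that

$$|\langle u,\Psi\rangle|\le H^m\|u\|_m\|\Psi\|\qquad(u\in H^m).\tag{14}$$

Third,

$$\int\sup_{h>0}|K_h*\theta^H(x)|\,dx\le CH^d.\tag{15}$$

By scaling, (15) follows from the bound $|K_h*\theta(x)|\le C(1+|x|)^{-d-1}$. For $h\le1$, this bound is a consequence of the decay of $K$ and $\theta$. For $h>1$, write $\theta$ as the divergence of a Schwartz vector field, which is possible because $\mathcal F\theta$ vanishes near zero. It then suffices to move the derivative onto $K_h$ and to use $|\nabla K_h(x)|\le C(h+|x|)^{-d-1}$.

**A small risk forces small bandwidths**

If $f$ has compact support, let $R\ge1$ be a constant such that $|X|\le R$ almost surely. Otherwise take $R=C\log n$, with $C$ large enough. In both cases, $\mathbb P(|X|>R)\le n^{-2}$.

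Let $\phi=\theta^{2R}$. For $|y|\le R$, the cosine in (13) exceeds $1/2$. By (A2), we thus have, for all $y$ and $h$,

$$\phi(y)-K_h*\phi(y)\ge c\,\eta(h/R)-C\mathbf 1\{|y|>R\}.$$

Set $Y=\sum_jw_j[\phi(X_j)-\mathbb E\phi(X)]$. Then

$$\langle\hat f_n-f,\phi\rangle=Y-\sum_jw_j[\phi-K_{h_j}*\phi](X_j),$$

and (14) gives

$$c\sum_jw_j\eta(h_j/R)-Y\le CR^{m+d/2}\|\hat f_n-f\|_m+C\sum_jw_j\mathbf 1\{|X_j|>R\}.\tag{16}$$

The right-hand side bounds the negative part of the centred variable $Y$. Hence

$$\mathbb E|Y|\le C(R^{m+d/2}\varepsilon_n+n^{-2}).$$

On the other hand, the Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give

$$\mathbb E|Y|\ge c\,\mathbb E\Big(\sum_jw_j^2[\phi(X_j)-\mathbb E\phi(X)]^2\Big)^{1/2}\ge c\,n^{-1/2}\,\mathbb E|\phi(X)-\mathbb E\phi(X)|.$$

The radial derivative of $\theta$ at radius $\varrho\le1/2$ is $-\int t_1\sin(\varrho t_1)\Theta(t)dt\le-c\varrho$. So $\phi(x)-\phi(x')\ge cR^{-2}(|x'|^2-|x|^2)$ whenever $|x|\le|x'|\le R$. Since $|X|$ has no atoms, it follows that

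$$2\,\mathbb E|\phi(X)-\mathbb E\phi(X)|\ge\mathbb E|\phi(X_1)-\phi(X_2)|\ge cR^{-2}.$$

For $n\ge n_0$, we conclude that

$$R^{m+d/2}\varepsilon_n\ge cR^{-2}n^{-1/2}\ge n^{-2}.$$

This proves the first inequality of the theorem. Taking expectations in (16), we also get

$$\sum_jw_j\,\mathbb E\eta(h_j/R)\le CR^{m+d/2}\varepsilon_n.\tag{17}$$

**Small bandwidths force a large error along the trajectory**

We may assume that $\varepsilon_1,\dots,\varepsilon_n$ are finite. Define $H$ by

$$H^k=MR^{k+m+d/2}\varepsilon_n,$$

where $M\ge1$ is a large constant, and let $H_0\le1$ be a small constant. If $H\ge H_0$, then $\varepsilon_n\ge cR^{-k-m-d/2}$, and the second inequality is immediate.

Assume that $H<H_0$, and set $\psi=\theta^H$. By (13) at $y=0$, (A2) and (17),

$$\sum_jw_j\,\mathbb E[K_{h_j}*\psi(0)]\ge1-C(R/H)^k\sum_jw_j\mathbb E\eta(h_j/R)\ge1-\frac CM\ge\frac12.\tag{18}$$

For a nonrandom block $J=\{i+1,\dots,i'\}\subset\{1,\dots,n\}$, set

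$$V_J=\sum_{j\in J}w_j[K_{h_j}(\cdot-X_j)-f],\qquad\Psi_J=\sum_{l\in J}\psi(\cdot-X_l).$$

Then

$$\langle V_J,\Psi_J\rangle=\sum_{j,l\in J}w_j\big[K_{h_j}*\psi(X_j-X_l)-f*\psi(X_l)\big].$$

For $j\ne l$, the density of $X_j-X_l$ is bounded by $\|f\|^2$. By (15), $\mathbb E|K_{h_j}*\psi(X_j-X_l)|\le CH^d$, however $h_j$ is chosen. Also, $\mathbb E|f*\psi(X)|\le\|f\|^2\int|\psi|\le CH^d$. So, for some constant $C_1$,

$$\mathbb E\langle V_J,\Psi_J\rangle\ge\sum_{j\in J}w_j\big(\mathbb E[K_{h_j}*\psi(0)]-C_1|J|H^d\big).$$

Set $b=\lfloor(4C_1H^d)^{-1}\rfloor$. If $H_0$ is small enough, then $b\ge1$ and $b\ge cH^{-d}$. In view of (18), every partition of $\{1,\dots,n\}$ into blocks of length at most $b$ satisfies

$$\sum_J\mathbb E\langle V_J,\Psi_J\rangle\ge1/4.\tag{19}$$

We now use the recursion. With $\Pi_i=\prod_{l=i+1}^n(1-\gamma_l)\in[0,1]$, equation (1) gives

$$V_J=\Pi_{i'}(\hat f_{i'}-f)-\Pi_i(\hat f_i-f),$$

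the last term being absent when $i=0$. Hence $(\mathbb E\|V_J\|_m^2)^{1/2}\le\varepsilon_i+\varepsilon_{i'}$, with $\varepsilon_0=0$. For $|J|\le b$, we also have

$$\mathbb E\|\Psi_J\|^2\le b\|\psi\|^2+b^2\|\psi*f\|^2\le C(bH^d+b^2H^{2d})\le C.$$

By (14), $\mathbb E\langle V_J,\Psi_J\rangle\le CH^m(\varepsilon_i+\varepsilon_{i'})$.

Choose a residue class modulo $b$ over which the sum of the $\varepsilon_i$, $1\le i<n$, is at most $b^{-1}\sum_{i<n}\varepsilon_i$. Cut $\{1,\dots,n\}$ after each element of this class. Then (19) yields

$$\frac14\le CH^m\Big(\varepsilon_n+\frac2b\sum_{i<n}\varepsilon_i\Big)\le CH_0^k+CH^{\nu}\sum_{i\le n}\varepsilon_i.$$

For $H_0$ small enough, we obtain $H^\nu\sum_{i\le n}\varepsilon_i\ge c$. The second inequality follows from the definitions of $H$ and $R$. ∎

### 3.4 Proof of Corollary 1

Theorem 1 with $\sigma=k$ and $g_n=f$ gives $\varepsilon_n^2\le C(\log n)^{d+7}n^{-a^*}$ for $n\ge2$.

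Conversely, assume that $\varepsilon_n\le Cn^{-a/2}$ for all $n$. The first inequality of Theorem 2 forces $a\le1$. The second then gives $n^{1-a/2-a\nu/(2k)}\ge c(\log n)^{-\beta}$ for all large $n$, so that $a\le2k/(k+\nu)$. ∎

### 3.5 Proof of Corollary 2

Set $G_n=\sup_{f\in\mathcal C}\mathbb E\|g_n-f\|_m^2$ and $x_n=n^a\sum_jw_{n,j}G_j$. For $n\ge2$,

$$\begin{aligned}x_n&=(1-\gamma_n)(1-1/n)^{-a}x_{n-1}+\gamma_nn^aG_n\\&\le\big[1-\gamma_n(1-a/\gamma+o(1))\big]x_{n-1}+\gamma_n(c_g+o(1)).\end{aligned}$$

Since $a<1\le\gamma$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$, it follows that $\limsup x_n\le c_g/(1-a/\gamma)$. The remainder in Theorem 1 is $o(n^{-a/2})$ uniformly over $\mathcal C$, which gives Corollary 2. ∎

### 3.6 Proof of Corollary 3

Consider the estimator whose Fourier transform is the empirical characteristic function restricted to $\{|t|\le T\}$. Its risk on $\mathcal D(s,A)$ is at most $Cn^{-1}T^{2m+d}+A^2T^{-2(s-m)}$. The choice $T=n^{1/(2s+d)}$ shows that the minimax risk is at most $Cn^{-a}$ for all $n$. In particular, $c^*<\infty$.

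We have $a<1$ and $a<2(s-m)/(s-m+\nu)$. Moreover,

$$a<\frac{2k}{k+\nu}\iff(s-m)(\nu-k)<k(2m+d)\iff s<s^*,$$

and the same equivalences hold with the three inequalities reversed.

If $s<s^*$, then $\sigma=\min\{k,s-m\}$ satisfies the condition of Corollary 2. Since $|\mathcal Ff|\le1$, we have $\mathcal C\subset\mathcal D(m+\sigma,A')$ for some $A'$. Part 1 follows from Corollary 2 with $\gamma=\infty$, applied to a pilot whose maximal risk on $\mathcal C$ is within $1/n$ of the infimum.

If $s>s^*$, then $s>m+k$ and $a>a^*$. Part 2 follows from Corollary 1. ∎
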